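\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\var}{Var}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\title{Joint rates in replica number and population size\\
for networks of spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We quantify the Poisson Hypothesis for $M$ replicas of an excitatory, spatially-extended
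Galves--L\"ocherbach network of $K$ neurons, jointly in $M$ and $K$. The time horizon is
finite, weights and reset values are bounded, initial values are independent, and initial
and reset values are bounded away from zero. For leaky dynamics, and for quadratic dynamics
with time constant $\tau\ge1$, the spike train of a neuron is within $C/(MK^\gamma)$ in total
variation of its counterpart under the Poisson Hypothesis. The latter is within
$CK^{-\gamma}$, plus a quadrature error, of a neural field with resets. Here $\gamma=1$ in
the leaky case and $\gamma=\min(1,\tau/2)$ in the quadratic case, and an example shows that
both rates are optimal. The case $M=1$ is included, so the neural field approximates the
original network as well. For quadratic dynamics with $\tau<1$ we obtain the rate $1/M$ at
fixed $K$ only.
\end{abstract}

\section{Introduction}

A mean-field description of a spiking network replaces the spikes received by each neuron
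with a simpler input, determined by mean firing rates. This paper concerns the error made in
that replacement for the Galves--L\"ocherbach (GL) model \cite{GL}, in the continuous-time
form used in \cite{BT,AD}. Each of $K$ neurons spikes with a stochastic intensity $\lambda$.
A spike resets the intensity of the emitting neuron and raises the others by amounts of order
$1/K$. Between spikes $\tau\dot\lambda=\Phi(\lambda)$, where $\Phi(\lambda)=b-\lambda$ for
leaky neurons and $\Phi(\lambda)=b+\lambda^2$ for quadratic ones.

Two simplified inputs are in use. The first is a deterministic current, which arises as
$K\to\infty$. For a homogeneous model with resets and non-explosive drift, Fournier and
L\"ocherbach \cite{FL} prove this limit with rate $K^{-1/2}$. Spatially structured networks
are treated in \cite{DOR} and, without resets, in \cite{CDLO}. Limit equations with an
explosive drift are studied in \cite{Veltz,PRS}.

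The second is a family of independent Poisson processes. This is the \emph{Poisson
Hypothesis}, used for GL networks by Baccelli and Taillefumier \cite{BT}. It is justified
through the \emph{replica-mean-field} (RMF) system, in which spikes are routed at random
among $M$ copies of the network. The limit $M\to\infty$ was established in discrete time in
\cite{BDT} and in continuous time by Davydov \cite{Dav24,Dav23}. The rate in \cite{Dav23} is
$M^{-1/2}$, for a fixed network whose intensities do not increase between inputs.

The work closest to ours is that of Avitabile and Davydov \cite{AD}, who consider quadratic
neurons and take the two limits one after the other. Their Theorem~3.3 states a total
variation bound $C/\sqrt M$ for one intensity at one time, with $K$ fixed. Their Theorem~3.1
states that the dynamics under the Poisson Hypothesis converge in probability, as
$K\to\infty$, to a neural field with resets. These results do not say how the first error
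depends on $K$, how large the second is, or whether the neural field describes the network
without replicas.

We answer these questions on bounded time intervals, for excitatory networks with
independent initial values and with initial and reset values bounded away from zero
(Assumption~\ref{ass:A}). Set
\begin{equation}\label{eq:gamma}
 \gamma=1\quad\text{(leaky)},\qquad \gamma=\min(1,\tau/2)\quad\text{(quadratic)}.
\end{equation}
For leaky neurons, and for quadratic neurons with $\tau\ge1$, we prove that:
\begin{enumerate}
\item the Poisson Hypothesis holds for spike trains with total variation error
$C/(MK^\gamma)$, for all $M\ge1$ and $K\ge2$;
\item the neural field is well posed, and approximates these spike trains with error
$CK^{-\gamma}$ plus a quadrature error, uniformly in $M$;
\item both rates in Figure~\ref{fig} are attained by an explicit network.
\end{enumerate}
At fixed $K$ we also improve $M^{-1/2}$ to $M^{-1}$ for whole trajectories of the
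intensities, for every $\tau>0$. We do not obtain estimates uniform in $K$ for quadratic
neurons with $\tau<1$.

\begin{figure}[ht]
\[
\boxed{\begin{array}{c}\text{RMF model}\\ \text{(GL model if $M=1$)}\end{array}}
\xrightarrow[\text{Theorem \ref{th:rmf}}]{M^{-1}K^{-\gamma}}
\boxed{\begin{array}{c}\text{Poisson}\\ \text{Hypothesis}\end{array}}
\xrightarrow[\text{Theorem \ref{th:field}}]{K^{-\gamma}+\delta_K}
\boxed{\begin{array}{c}\text{Neural field}\\ \text{with resets}\end{array}}
\]
\caption{Total variation errors for one spike train under Assumptions~\ref{ass:A}
and~\ref{ass:B}. The quadrature error $\delta_K$ is defined in \eqref{eq:delta}.}
\label{fig}
\end{figure}

The main obstacle is the explosive drift. An isolated quadratic neuron started at $r$
reaches a level $L>r$ before spiking with probability $((b+r^2)/(b+L^2))^{\tau/2}$. So the
exponential moments used in \cite{Dav24,Dav23} are not available. Nor can the dynamics agree
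almost surely with a truncated version, as is asserted in \cite[(4.9)]{AD}, and we do not
rely on that argument. We use instead the classical linearisation of the Riccati equation,
which writes the survival probability as $u_+^\tau$ with $u$ depending smoothly on the input.
The limited smoothness of $u\mapsto u_+^\tau$ produces the change of rate at $\tau=2$.

Our comparison scheme evaluates the limiting flow along the particle system and expands it to
second order. This is an established method \cite{Kol,MMW}, and giving each particle its own
law follows Allmeier and Gast \cite{AG}. That total variation errors of marginals can be
inversely proportional to the system size is known for diffusions \cite{Lacker}. We also
borrow the renewal description of a neuron from \cite{CTV}, perturbation formulas for Poisson
processes from \cite{MZ}, and integration by parts in the jump times from \cite{CP}. What is
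new is a set of single-neuron estimates that are uniform in the initial intensity, in
particular the smoothing estimate of Lemma~\ref{lem:smooth}, together with the matching lower
bounds.

Section~\ref{sec:model} defines the limit models, Section~\ref{sec:results} contains the
results, and Section~\ref{sec:proofs} the proofs.

\section{Formal model definition}\label{sec:model}

Fix $D=[0,1]$ and $T,\tau,b>0$. Let $A$ be a finite, possibly random, positive measure on
$(0,T]$. A \emph{neuron at site $x\in D$ with input $A$} is a pair $(\lambda,N)$ in which the
point process $N$ has stochastic intensity $\lambda(t-)$ and
\begin{equation}\label{eq:neuron}
 \lambda(t)=\lambda(0)+\frac1\tau\int_0^t\Phi(\lambda(s))\diff s+A((0,t])
 +\int_{(0,t]}\bigl(r(x)-\lambda(s-)\bigr)N(\diff s).
\end{equation}
Its \emph{record} is $Z=(\lambda(0),N)$ and its \emph{history} is $H=(\lambda(0),N,A)$, both
on $[0,T]$. The history determines the trajectory of $\lambda$. The models below, taken from
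\cite{AD}, differ only in their inputs.

\begin{definition}[Neural field with stochastic resets]\label{def:field}
The neuron $(\lambda(x,\cdot),N_x)$ at $x\in D$ has the deterministic input
\[
 a_x(\diff t)=\Bigl(\int_Dw(x,y)\nu_y(t)\diff y\Bigr)\diff t,\qquad
 \nu_y(t)=\E[\lambda(y,t)],
\]
where $\nu$ is required to be integrable on $D\times[0,T]$. Its record is denoted by $Z_x$.
\end{definition}

\begin{assumption}\label{ass:A}
Either $\Phi(\lambda)=b-\lambda$ or $\Phi(\lambda)=b+\lambda^2$. The functions $w$ and $r$
are measurable, with $0\le w\le W$ and $r_*\le r\le R$ for some $W,r_*,R>0$. Initial
intensities are independent. That of a neuron at $x$ has a law $\mu^0_x$ on $[r_*,\infty)$,
which is measurable in $x$.
\end{assumption}

\begin{assumption}\label{ass:B}
If $\Phi$ is quadratic, then $\tau\ge1$.
\end{assumption}

Independence and the lower bound $r_*$ are not among the stated hypotheses of \cite{AD}. On
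the other hand, we need no moment of $\mu_x^0$ and no continuity of $w$. We decrease $r_*$ if
necessary so that $r_*\le b$; then all intensities stay above $r_*$.

\begin{definition}[GL dynamics under the Poisson Hypothesis]\label{def:PH}
Let $D_K\subset D$ have $K\ge2$ elements. The neurons $(\lambda^K(x,\cdot),N^K_x)$,
$x\in D_K$, are independent, with inputs
\[
 A^K_x=\frac1{K-1}\sum_{y\in D_K\setminus\{x\}}w(x,y)\hat N_{x,y}.
\]
The $\hat N_{x,y}$ are independent Poisson processes with intensities
$\nu^K_y(t)=\E[\lambda^K(y,t)]$, required to be integrable on $[0,T]$. Records and histories
are denoted by $Z^K_x$ and $H^K_x$.
\end{definition}

A model is \emph{well posed} if it has a solution, unique in law, in which each neuron almost
surely has a bounded intensity and finitely many spikes on $[0,T]$. Unless stated otherwise,
$C$ and $c$ are positive constants that depend only on $T,\tau,b,W,r_*,R$.

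\section{Main results}\label{sec:results}

We begin with the large-population limit. Its deterministic part is the quadrature error
\begin{equation}\label{eq:delta}
 \delta_K=\max_{x\in D_K}\int_0^T\Bigl|\frac1{K-1}\sum_{y\in D_K\setminus\{x\}}w(x,y)\nu_y(t)
 -\int_Dw(x,y)\nu_y(t)\diff y\Bigr|\diff t .
\end{equation}
We equip initial laws with the Wasserstein distance $d$ for the cost
$|\lambda-\lambda'|\wedge1$, which metrises weak convergence.

\begin{theorem}[Large-population limit]\label{th:field}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, the models of Definitions~\ref{def:field}
and~\ref{def:PH} are well posed, and for all $K\ge2$ and $x\in D_K$,
\begin{equation}\label{eq:field}
 d_{TV}(Z^K_x,Z_x)\le C\,(K^{-\gamma}+\delta_K).
\end{equation}
Suppose in addition that $w$, $r$ and $x\mapsto\mu^0_x$ are continuous, and that the uniform
law on $D_K$ converges weakly to Lebesgue measure. Then $\delta_K\to0$, and for
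$x\in\bigcap_KD_K$ and $t\le T$ there is a coupling under which
$\lambda^K(x,t)\to\lambda(x,t)$ in probability. If the three maps are Lipschitz and
$D_K=\{1/K,2/K,\dots,1\}$, then $\delta_K=O(1/K)$.
\end{theorem}

We turn to the Poisson Hypothesis itself.

\begin{definition}[Replica-mean-field dynamics]\label{def:RMF}
Let $M\ge1$ and $I=\{1,\dots,M\}\times D_K$. Neuron $(m,x)$ sits at site $x$. If $M\ge2$,
then at each spike of $(m',y)$ and for each $x\in D_K\setminus\{y\}$, an index $m\ne m'$ is
drawn uniformly and independently of everything else, and $(m,x)$ receives an input
$w(x,y)/(K-1)$. If $M=1$, this input goes to $(1,x)$, so that the system is the GL network
itself. For $i\in I$ we write $x_i$, $Z^{M,K}_i$ and $H^{M,K}_i$ for the site, record and
history of neuron $i$.
\end{definition}

\begin{theorem}[Poisson Hypothesis, jointly in $M$ and $K$]\label{th:rmf}
Under Assumption~\ref{ass:A}, the models of Definitions~\ref{def:PH} and~\ref{def:RMF} are
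well posed. If Assumption~\ref{ass:B} also holds, then for all $M\ge1$, $K\ge2$ and every set
$I_0\subset I$ of $k$ neurons,
\begin{align}
 d_{TV}\Bigl(\Law\bigl((Z^{M,K}_i)_{i\in I_0}\bigr),\bigotimes_{i\in I_0}\Law(Z^K_{x_i})\Bigr)
 &\le C\Bigl(\frac{k}{MK^\gamma}+\frac{k^2}{MK}\Bigr),\label{eq:main}\\
 d_{TV}\Bigl(\Law\bigl((H^{M,K}_i)_{i\in I_0}\bigr),\bigotimes_{i\in I_0}\Law(H^K_{x_i})\Bigr)
 &\le C\,\frac{k^2K}{M}.\label{eq:hist}
\end{align}
If $\Phi$ is quadratic and $\tau<1$, then \eqref{eq:hist} holds with a constant that depends
also on $K$ and on the restriction of $w$ to $D_K^2$.
\end{theorem}

With $k=1$, \eqref{eq:hist} bounds the distance considered in \cite[Theorem~3.3]{AD} by a
multiple of $1/M$. The bound \eqref{eq:main} tends to zero as soon as either $M$ or $K$ tends
to infinity. Combining it with \eqref{eq:field} and the triangle inequality removes the need
to let $M\to\infty$ first.

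\begin{corollary}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, for every $M\ge1$, and in particular for the
GL network,
\[
 d_{TV}\Bigl(\Law\bigl((Z^{M,K}_i)_{i\in I_0}\bigr),\bigotimes_{i\in I_0}\Law(Z_{x_i})\Bigr)
 \le C\Bigl(\frac k{K^\gamma}+k\delta_K+\frac{k^2}{MK}\Bigr).
\]
\end{corollary}

For one neuron, the rates in \eqref{eq:field} and \eqref{eq:main} cannot be improved within
our class of networks.

\begin{theorem}[Optimality]\label{th:lower}
Fix $T,\tau,b>0$ and a leaky or quadratic $\Phi$ satisfying Assumption~\ref{ass:B}. There are
$w,r,\mu^0$ satisfying Assumption~\ref{ass:A}, and constants $c,K_0>0$, such that for all
$M\ge1$, $K\ge K_0$ and $D_K\ni0$ we have $\delta_K=0$ and
\[
 d_{TV}\bigl(Z^{M,K}_{(1,0)},Z^K_0\bigr)\ge\frac c{MK^\gamma},\qquad
 d_{TV}(Z^K_0,Z_0)\ge\frac c{K^\gamma}.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

Assumption~\ref{ass:A} is in force throughout. We write $\|\cdot\|$ for the $L^1$ norm of a
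function of time and for the total variation norm of a measure, and
$\|\chi\|_\kappa=\int e^{-\kappa t}|\chi(t)|\diff t$. Let $n=MK$. For $i,j\in I$, let
$\eps_{ij}=w(x_i,x_j)/(K-1)$, and let $p_{ij}$ be the probability that a spike of $j$ is
routed to $i$. Then
\begin{equation}\label{eq:p}
 p_{ij}\le\frac2M,\qquad \sum_jp_{ij}=K-1,\qquad \bar w_i:=\sum_jp_{ij}\eps_{ij}\le W.
\end{equation}

A \emph{kick} of size $\eps\ge0$ at time $\sigma$ is the measure $z=\eps\delta_\sigma$. It is
\emph{small} if $\eps\le2W/(K-1)$. We set $\Delta_zF(A)=F(A+z)-F(A)$. If $A$ is the sum of a
Poisson process of kicks with finite intensity measure $\Gamma$, then
\[
 \E F(A)=e^{-\int\diff\Gamma}\sum_{l\ge0}\frac1{l!}\int F(z_1+\dots+z_l)\diff\Gamma^{\otimes l}.
\]
When $F$ grows at most linearly in the number of kicks, this series is a smooth function of
the signed measure $\Gamma$. Termwise differentiation gives the formulas (see \cite{MZ})
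\begin{equation}\label{eq:pert}
 D\,\E F[\chi]=\int\E\Delta_zF(A)\,\chi(\diff z),\qquad
 D^2\,\E F[\chi,\chi]=\iint\E\Delta_z\Delta_{z'}F(A)\,\chi(\diff z)\chi(\diff z').
\end{equation}

\subsection{Estimates for a single neuron}

Consider a neuron started at time $s$ from $\lambda_0\ge r_*$, with a deterministic input $A$
on $[s,T]$. A kick at time $s$ is the same as an increase of $\lambda_0$. Let $S_A(t)$ be the
probability of no spike in $(s,t]$, and let $\rho_A=-S_A'$ be the density of the first spike.

In the quadratic case put $\ell=\tau/\lambda_0\le\tau/r_*$ and
$q(\diff\sigma)=b\tau^{-2}\diff\sigma+\tau^{-1}A(\diff\sigma)$. Let $(u,v)=(u_A,v_A)$ solve
\begin{equation}\label{eq:uv}
 u(t)=1-\int_s^tv(\sigma)\diff\sigma,\qquad v(t)=\frac1\ell+\int_{[s,t]}u_+\diff q .
\end{equation}
The function $u$ is concave with slope at most $-1/\ell$, so it stays positive for a time at
most $\ell$. While it is positive, $\tau v/u$ solves \eqref{eq:neuron} without resets. Hence
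\[
 \lambda=\tau v/u\ \text{ before the first spike},\qquad S_A=u_+^\tau,
\]
and the neuron almost surely spikes before its intensity blows up. For a function $f$ on
$(-\infty,1]$ that vanishes on $(-\infty,0]$, set $\rho^f_A=vf(u)$. Then
$\rho_A=\rho_A^{f_*}$ with $f_*(u)=\tau u^{\tau-1}\one_{u>0}$, and a change of variable gives
\begin{equation}\label{eq:L1}
 \|\rho_A^f\|\le\int_0^1|f|.
\end{equation}

We will need continuity in $A$. Write
$u(t)=1-(t-s)/\ell-\int_{[s,t]}(t-\sigma)u_+(\sigma)q(\diff\sigma)$ for two inputs, subtract,
integrate by parts and apply Gronwall's lemma. This gives
\begin{equation}\label{eq:stab}
 \sup_t|u_A(t)-u_{A'}(t)|\le C'\int_s^T\bigl|A([s,t])-A'([s,t])\bigr|\diff t,
\end{equation}
where $C'$ depends also on $\lambda_0$ and on a bound for $\|A\|+\|A'\|$. Let $A'$ vary with
bounded mass so that the right-hand side tends to zero. By concavity $v_{A'}\to v_A$ almost
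everywhere, and boundedly. Thus $\rho^f_{A'}\to\rho^f_A$ in $L^1$ for continuous $f$, and by
\eqref{eq:L1} for all integrable $f$. In the leaky case the input adds
$\int_{[s,t]}e^{-(t-\sigma)/\tau}A(\diff\sigma)$ to $\lambda(t)$, so $\rho_A$ is continuous in
the same sense.

In both cases, the formulas above give
\begin{equation}\label{eq:short}
 1-S_A(t)\le C(t-s)\bigl(1+\lambda_0+A([s,t))\bigr).
\end{equation}
We construct each neuron from independent uniform variables $\xi_1,\xi_2,\dots$ on $(0,1)$.
Its $l$th spike occurs when $\exp(-\int\lambda)$, with the integral taken since the previous
spike or the starting time, reaches $\xi_l$.

\begin{lemma}\label{lem:count}
There are a constant $B$ and a function $\Theta$ of $(\xi_l)$ with $\E\Theta=B/2$ such that,
for every $\lambda_0$ and every input, $N((s,t])\le\Theta+A([s,t])/(2W)$ for all $t\le T$.
\end{lemma}

\begin{proof}
Suppose that there are at least $L$ spikes in $(s,t]$. For $2\le l\le L$, let $h_l$ be the
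length of the interval that ends at the $l$th spike, and $A_l$ the input received in it. By
\eqref{eq:short}, for $0<\delta\le1/4$,
\[
 \sqrt{1-\xi_l}\le\sqrt{Ch_l(1+A_l)}\le\delta(1+A_l)+Ch_l/\delta .
\]
The variable $\Theta_0=\sup_{L\ge1}\sum_{l=2}^L(\frac12-\sqrt{1-\xi_l})$ is integrable, since
the increments are bounded with mean $-1/6$. Summing over $l$ gives
$L\le2+4\Theta_0+4CT/\delta+4\delta A([s,t])$. Take $\delta=\min(1/4,1/(8W))$.
\end{proof}

Let $\tv(f)$ be the total variation of $f$ on $(-\infty,1]$.

\begin{lemma}\label{lem:det}
Let $z,z'$ be kicks of sizes $\eps,\eps'$. In the quadratic case,
\begin{align}
 \int_s^t|\rho^f_A-\rho^f_{A'}|&\le C\tv(f)\int_{[s,t]}\bigl((t-\sigma)\wedge\ell\bigr)\,
 |A-A'|(\diff\sigma),\label{eq:d1}\\
 \|\Delta_z\Delta_{z'}\rho^f_A\|&\le C\tv(f')\,\eps\eps'
 \qquad\text{for Lipschitz }f.\label{eq:d2}
\end{align}
In the leaky case these bounds hold for $\rho_A$, with $\ell=T$ and without the factors
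$\tv(f)$ and $\tv(f')$. The constants do not depend on $\lambda_0$, $A$ or $A'$.
\end{lemma}

\begin{proof}
Convolution with a mollifier supported in $(0,\infty)$ does not increase $\tv(f)$ or
$\tv(f')$. By \eqref{eq:L1} we may therefore take $f$ smooth and zero near $0$. Then
$vf(u)$ is smooth along segments of inputs, because \eqref{eq:uv} is linear where $u>0$. All
computations below take place in that region.

Let $G(\sigma,\cdot)$ solve $\diff G'=-G\diff q$, with value $0$ and slope $1$ at $\sigma$.
Reduction of order gives $G(\sigma,t)=u(\sigma)u(t)\int_\sigma^tu^{-2}$. So
$G(\sigma,\cdot)$ is nonnegative, hence concave. Since $v$ is nondecreasing, we obtain
\begin{equation}\label{eq:G}
 \frac{u(\sigma)-u(t)}{v(t)}\le G(\sigma,t)\le t-\sigma\le\ell,\qquad
 \int_\sigma^t|\partial_{t'}G(\sigma,t')|\diff t'\le2(t-\sigma).
\end{equation}
Denote by subscripts $1,2$ the derivatives with respect to $q$ in the directions
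$\delta_{\sigma_1},\delta_{\sigma_2}$, where $\sigma_1\le\sigma_2$. With $G(\sigma,t)=0$ for
$t<\sigma$, variation of constants gives
\begin{equation}\label{eq:uder}
 u_a(t)=-u(\sigma_a)G(\sigma_a,t)\quad(a=1,2),\qquad
 u_{12}(t)=u(\sigma_1)G(\sigma_1,\sigma_2)G(\sigma_2,t).
\end{equation}
Moreover $v_a=-u_a'$ and $v_{12}=-u_{12}'$, and
\begin{equation}\label{eq:rhoder}
\begin{aligned}
 \rho^f_1&=v_1f(u)+vu_1f'(u),\\
 \rho^f_{12}&=v_{12}f(u)+(v_1u_2+v_2u_1+vu_{12})f'(u)+vu_1u_2f''(u).
\end{aligned}
\end{equation}
Use \eqref{eq:G} for the derivatives of $u$ and $v$, and \eqref{eq:L1} for the terms that
contain the factor $v$. This yields
$\int_s^t|\rho^f_1|\le3\tv(f)((t-\sigma_1)_+\wedge\ell)$ and
$\|\rho^f_{12}\|\le C\ell^2\tv(f')$. The first derivative in a general direction is the
integral of $\rho_1^f$ over $\sigma_1$ against that direction. Integrating along segments
proves \eqref{eq:d1} and \eqref{eq:d2}.

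In the leaky case $\rho=\lambda e^{-L}$ with $L=\int_s^\cdot\lambda$. Here $\lambda$ is affine
in $A$, with $0\le\lambda_a(t)\le\one_{t\ge\sigma_a}$ and $0\le L_a(t)\le(t-\sigma_a)_+$. The
bounds follow from $\rho_1=\lambda_1e^{-L}-\rho L_1$ and
$\rho_{12}=\rho L_1L_2-(\lambda_1L_2+\lambda_2L_1)e^{-L}$.
\end{proof}

The bound \eqref{eq:d1} applies to $f_*$ when $\tau\ge1$, and \eqref{eq:d2} applies when
$\tau\ge2$. For $\tau<2$ and $0<\eta\le1$ we split $f_*=f^{\rm r}+f^{\rm s}$, where
$f^{\rm r}(u)=\tau u_+\max(u,\eta)^{\tau-2}$. The part $f^{\rm s}$ is supported in
$[0,\eta]$, and
\begin{equation}\label{eq:split}
\begin{gathered}
 \int_0^1|f^{\rm s}|\le\eta^\tau;\qquad
 \tv(f^{\rm r})\le C\eta^{\tau-1}\ \text{ if }\tau<1;\\
 \tv\bigl((f^{\rm r})'\bigr)\le C\eta^{\tau-2}\ \text{ and }\
 \tv(f^{\rm s})\le C\eta^{\tau-1}\ \text{ if }1\le\tau<2.
\end{gathered}
\end{equation}

To treat $f^{\rm s}$ we use the randomness of the input. Call $\nu=(\nu_j)_{j\in I}$
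\emph{admissible} if $\nu_j\ge r_*$ and $\|\nu_j\|\le B$ for all $j$. The \emph{Poisson input
of $i$ with rates $\nu$} is the sum over $j$ of independent Poisson streams of kicks, of size
$\eps_{ij}$ and rate $p_{ij}\nu_j(t)$. The next lemma shows that averaging over this input
saves one derivative of $f$, at the price of a factor $\sqrt K/\bar w_i$.

\begin{lemma}\label{lem:smooth}
In the quadratic case, let $A$ be the Poisson input of $i$ with admissible rates, and suppose
that $\bar w_i>0$. If $f$ is supported in $[0,1/4]$ and $z,z'$ are small kicks of sizes
$\eps,\eps'$, then
\[
 \|\E\Delta_z\Delta_{z'}\rho^f_A\|\le C\tv(f)\frac{\eps}{\bar w_i\sqrt K}.
\]
\end{lemma}

\begin{proof}
As before, we may take $f$ smooth with compact support in $(0,1/2)$.

\emph{Step 1: a good event.} Since $\E\|A\|\le WB$ and $\var\|A\|\le C/K$, there is a constant
$q_*$ such that the measure $q$ associated with $A+z+z'$ has $\P(\|q\|>q_*)\le C/K$. Put
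$c_0=\frac14(1+q_*\tau/r_*)^{-1}$. On $\{\|q\|\le q_*\}$ we have $u\ge3/4$ up to time
$s+c_0\ell$, for every input of mass at most $\|A+z+z'\|$. On any event, \eqref{eq:d1} gives
\begin{equation}\label{eq:crude}
 \|\Delta_z\Delta_{z'}\rho^f_A\|\le C\tv(f)\,\eps\ell .
\end{equation}
If $s+c_0\ell>T$, the left-hand side vanishes on $\{\|q\|\le q_*\}$ and the lemma follows.

Otherwise, since $\nu_j\ge r_*$, we can split off from the $j$th stream an independent Poisson
stream on $[s,s+c_0\ell]$ of rate $p_{ij}r_*\sin^2(\pi(\sigma-s)/(c_0\ell))$. Call these
kicks \emph{mobile}. Let $L$ be their number and $Y$ their total size. Then $\E L\le CK$,
$\E Y=r_*c_0\ell\bar w_i/2$ and $\var Y\le C\,\E Y/K$. By Chebyshev's inequality, the event
\[
 \mathcal G=\{\|q\|\le q_*,\ Y\ge\E Y/2\}
\]
has $\P(\mathcal G^c)\le C/(K\ell\bar w_i)$. By \eqref{eq:crude}, $\mathcal G^c$ contributes
at most $C\tv(f)\eps/(K\bar w_i)$.

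\emph{Step 2: conditioning and rescaling.} Condition on everything except the times of the
mobile kicks, and write $\E'$ for the conditional expectation. The conditioning determines
whether $\mathcal G$ holds; suppose that it does. Replace $t$ by $(t-s)/\ell$, $v$ by
$\ell v$, and the masses of $q$ by $\ell$ times themselves. This preserves $\|\rho^f\|$ and
turns \eqref{eq:uv} into the same system with $s=0$, initial slope $-1$ and $\|q\|\le C$.
Only times $t\le1$ matter, and $1\le v\le C$.

The mobile kicks become atoms $\alpha_l\delta_{s_l}$ of $q$. The $s_l$ are independent with
density $\varphi(\sigma)=(2/c_0)\sin^2(\pi\sigma/c_0)$ on $(0,c_0)$, and
\begin{equation}\label{eq:alpha}
 c\,\ell^2\bar w_i\le\alpha:=\sum_{l=1}^L\alpha_l\le C .
\end{equation}
The kicks $z,z'$ become atoms of masses $\ell\eps/\tau$ and $\ell\eps'/\tau$. By the
continuity noted after \eqref{eq:stab}, we may replace these two atoms, and the rest of the
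non-mobile part of $q$, by smooth nonnegative densities with the same masses. Subscripts
$1,2$ now denote derivatives in the directions of the two corresponding probability
densities. Fix the amplitudes in these two directions, and let $\beta$ be the density of the
whole non-mobile part of $q$. We claim that
\begin{equation}\label{eq:claim}
 \|\E'\rho^f_{12}\|\le C\tv(f)\,(1+\sqrt L)/\alpha .
\end{equation}
Granting this, integrate over the two amplitudes and use \eqref{eq:alpha}. The contribution of
$\mathcal G$ is then at most $C\tv(f)\eps\eps'\,\E(1+\sqrt L)/\bar w_i$, which proves the
lemma.

\emph{Step 3: moving the kicks.} Let $\cD=\sum_l\partial/\partial s_l$, and work where the
$s_l$ are distinct and $0<u(t)\le1/2$. In particular $t>c_0$. Between mobile kicks the vector
$X=(u,v)^\top$ solves $X'=\mathsf CX$, and at $s_l$ it is multiplied by $\mathsf J_l$, where
\[
 \mathsf C=\begin{pmatrix}0&-1\\ \beta&0\end{pmatrix},\qquad
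 \mathsf J_l=\begin{pmatrix}1&0\\ \alpha_l&1\end{pmatrix}.
\]
All transfer matrices of this system, and their derivatives in the directions $1,2$, are
bounded by $C$. Differentiating in $s_l$ replaces $\mathsf J_l$ by the commutator
$[\mathsf J_l,\mathsf C(s_l)]=\alpha_l\operatorname{diag}(1,-1)$. Differentiating in $s_l$
again takes one more commutator with $\mathsf C(s_l)$. Hence, with $g=vu_1u_2$,
\begin{equation}\label{eq:Dup}
 |g|\le C,\qquad|\cD g|\le C\alpha,\qquad
 |\cD^2u|\le C\alpha+C\sum_l\alpha_l\beta(s_l).
\end{equation}
Next, $\operatorname{diag}(1,-1)X(s_l-)=X(s_l)-(v(s_l-)+v(s_l))(0,1)^\top$, so that
\[
 \frac{\partial u(t)}{\partial s_l}
 =\alpha_l\Bigl(u(t)+\bigl(v(s_l-)+v(s_l)\bigr)G(s_l,t)\Bigr).
\]
Since $u(s_l)-u(t)\ge1/4$, the lower bound in \eqref{eq:G} gives
\begin{equation}\label{eq:Dlow}
 \cD u(t)\ge c\,\alpha .
\end{equation}

\emph{Step 4: integration by parts.} Let $\Sigma=\sum_l\varphi'(s_l)/\varphi(s_l)$. Its terms
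are independent and centred, with variance $4\pi^2/c_0^2$. We integrate by parts along the
lines of direction $(1,\dots,1)$. The order of the $s_l$ is constant on these lines, and there
are no boundary terms because $\varphi(0)=\varphi(c_0)=0$. For each $t$ we obtain
\[
 \E'[gf''(u)]=\E'\Bigl[\frac g{\cD u}\,\cD\bigl(f'(u)\bigr)\Bigr]
 =-\E'\Bigl[f'(u)\Bigl(\frac{g\Sigma+\cD g}{\cD u}-\frac{g\,\cD^2u}{(\cD u)^2}\Bigr)\Bigr].
\]
By \eqref{eq:Dup} and \eqref{eq:Dlow}, this is at most $C\alpha^{-1}\E'[|f'(u)|\,\Xi]$ in
absolute value, where
\[
 \Xi=1+|\Sigma|+\alpha^{-1}\sum_l\alpha_l\beta(s_l).
\]
The variable $\Xi$ does not depend on $t$. Also $\E'\Xi\le C(1+\sqrt L)$, because
$\E'\beta(s_l)\le\|q\|\sup\varphi$. Since $\int|f'(u(t))|\diff t\le\tv(f)$, the last term of
$\rho_{12}^f$ in \eqref{eq:rhoder} satisfies \eqref{eq:claim}. The other terms are bounded by
$C(|f(u)|+|f'(u)|)$, whose integral is at most $C\tv(f)\le C\tv(f)/\alpha$.
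\end{proof}

We also need to compare a Poisson input $A$, of intensity measure $\Gamma$, with its mean. Let
$A^{(l)}$ be obtained by multiplying all rates by $2^l$ and all sizes by $2^{-l}$. Let
$A^{l,\theta}$, $0\le\theta\le1$, be the Poisson input whose intensity measure interpolates
linearly between those of $A^{(l+1)}$ and $A^{(l)}$. All these inputs have mean $\E A$, and
the variance of $A^{(l)}([s,t])$ is $O(2^{-l})$. Apply \eqref{eq:pert} and
$\Delta_{2z}-2\Delta_z=\Delta_z^2$, and sum over $l$. For bounded $F$ that is continuous in
the sense described after \eqref{eq:stab}, we get
\begin{equation}\label{eq:halve}
 \E F(A)-F(\E A)=\sum_{l\ge0}2^l\int_0^1\!\!\int
 \E\Delta^2_{2^{-l-1}z}F(A^{l,\theta})\,\Gamma(\diff z)\diff\theta .
\end{equation}

We now pass to whole spike trains. Let $P_A$ be the law of the spike train on $(s,T]$ under a
given input $A$. For a signed measure $P$ on spike trains, let $\|P\|_{[t]}$ be the total
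variation norm of its marginal on $(s,t]$, with weight $1+l$ on trains of $l$ spikes. This
norm dominates the $L^1(s,t)$ norm of the associated mean firing rate.

\begin{lemma}\label{lem:train}
Let Assumption~\ref{ass:B} hold, and let $A$ be the Poisson input of $i$ with admissible
rates. Let $z=\eps\delta_\sigma$ and $z'$ be small kicks, and let $a,a'$ be deterministic
inputs of mass at most $WB$. Uniformly in $s$ and $\lambda_0$,
\begin{align}
 \|\E\Delta_zP_A\|_{[t]}&\le C(t-\sigma)_+/K,\label{eq:t1}\\
 \|\E\Delta_z\Delta_{z'}P_A\|_{[T]}&\le C\eps K^{-\gamma}/\bar w_i
 \qquad\text{if }\bar w_i>0,\label{eq:t2}\\
 \|\E P_A-P_{\E A}\|_{[T]}&\le CK^{-\gamma},\label{eq:t3}\\
 \|P_a-P_{a'}\|_{[t]}&\le C\int_{[s,t]}(t-\sigma')\,|a-a'|(\diff\sigma').\label{eq:t4}
\end{align}
In the quadratic case with $\tau<1$, the left-hand sides of \eqref{eq:t1} and \eqref{eq:t2}
are at most $C(t-\sigma)_+^\tau$ and $C$, respectively.
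\end{lemma}

\begin{proof}
\emph{One interval.} We first prove the bounds with $\rho$ in place of $P$ and the $L^1(s,t)$
norm in place of $\|\cdot\|_{[t]}$. Then \eqref{eq:t1} and \eqref{eq:t4} follow from
\eqref{eq:d1}. If $\gamma=1$, then \eqref{eq:t2} follows from \eqref{eq:d2}. So does
\eqref{eq:t3}, by \eqref{eq:halve} and $\sum_jp_{ij}\eps_{ij}^2\|\nu_j\|\le C/K$.

In the quadratic case with $1\le\tau<2$, use \eqref{eq:split} with $\eta=K^{-1/2}/4$. Apply
\eqref{eq:d2} to $f^{\rm r}$ and Lemma~\ref{lem:smooth} to $f^{\rm s}$. The second difference
is at most
\[
 C\eps K^{-1}\eta^{\tau-2}+C\eps K^{-1/2}\eta^{\tau-1}/\bar w_i\le C\eps K^{-\tau/2}/\bar w_i .
\]
Applying \eqref{eq:halve} and \eqref{eq:d2} to $f^{\rm r}$, and \eqref{eq:L1} to $f^{\rm s}$,
gives $\|\E\rho_A-\rho_{\E A}\|\le CK^{-1}\eta^{\tau-2}+2\eta^\tau\le CK^{-\tau/2}$. If
$\tau<1$ and $t>\sigma$, apply \eqref{eq:d1} to $f^{\rm r}$ and \eqref{eq:L1} to $f^{\rm s}$,
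with $\eta=1\wedge(t-\sigma)$.

\emph{Factorisation.} Every input in the statement has independent increments and mean mass
at most $C$. The averaged density of a train $t_1<\dots<t_l$ on $(s,t]$ is therefore a product
of $l+1$ averaged factors. These are the density of the first spike, $l-1$ densities
$\bar\rho(t_{a},t_{a+1})$ of a spike following a reset, and a survival probability. By
\eqref{eq:short}, there is a constant $\kappa$ such that
$\int e^{-\kappa(t''-t')}\bar\rho(t',t'')\diff t''\le1/2$ for all $t'$.

By telescoping, a difference of two such products is a sum of $l+1$ products, each with one
factor replaced by a difference. A second difference is a sum of $(l+1)^2$ products, each with
one second difference or two first differences. A difference of survival probabilities is
bounded by the $L^1$ norm of the corresponding difference of densities. In each product,
insert $1\le e^{\kappa T}\prod_{a<l}e^{-\kappa(t_{a+1}-t_a)}$ and integrate over
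$t_l,\dots,t_1$ in this order. The result is at most $e^{\kappa T}2^{3-l}$ times the
one-interval bounds for the replaced factors. Since $\sum_l(l+1)^32^{-l}<\infty$, the
one-interval bounds carry over. For \eqref{eq:t2}, note that two first differences contribute
$C\eps/K\le C\eps K^{-\gamma}/\bar w_i$.
\end{proof}

Let $\mu=(\mu_i)_{i\in I}$ be a family of laws of histories up to time $s$. Let
$\Psi_i(\mu_i,\nu)\in L^1(s,T)$ be the mean firing rate of neuron $i$, started from $\mu_i$ and
driven by its Poisson input with rates $\nu$. The \emph{Poisson system} started from
$(s,\mu)$ consists of independent such neurons, with integrable rates that solve
$\nu=\Psi(\mu,\nu)$. Below, $D$ denotes differentiation in $\nu$.

\begin{lemma}\label{lem:PS}
The equation $\nu=\Psi(\mu,\nu)$ has a unique solution $\nu(\mu)$. It is admissible, and smooth
along segments of initial families. If $\chi=g+D\Psi[\chi]$ at an admissible $\nu$, then
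\begin{equation}\label{eq:lin}
 \|\chi_i\|\le C\Bigl(\|g_i\|+\frac1n\sum_j\|g_j\|\Bigr),\qquad i\in I.
\end{equation}
If Assumption~\ref{ass:B} fails, $C$ depends also on $K$.
\end{lemma}

\begin{proof}
We have $\Psi_i\ge r_*$, and Lemma~\ref{lem:count} gives
$\|\Psi_i\|\le B/2+\max_j\|\nu_j\|/2$. So every solution is admissible, and $\Psi$ preserves
the admissible set, which is closed, convex and contains $\Psi(\mu,0)$. Multiply \eqref{eq:t1}
by $\kappa e^{-\kappa t}$ and integrate over $t>\sigma$, extending rates by zero after $T$.
With \eqref{eq:p} and \eqref{eq:pert}, this gives
\[
 \|D\Psi_i[\chi]\|_\kappa\le\frac C{\kappa K}\sum_jp_{ij}\|\chi_j\|_\kappa
 \le\frac1{2n}\sum_j\|\chi_j\|_\kappa
\]
for a large constant $\kappa$. If Assumption~\ref{ass:B} fails, $C/(\kappa K)$ becomes
$C\kappa^{-\tau}$, and we choose $\kappa$ depending on $K$. Thus $\Psi$ is a contraction for
$\max_i\|\cdot\|_\kappa$. Averaging $\chi=g+D\Psi[\chi]$ over $i$ and substituting back gives
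\eqref{eq:lin}. The map $\Psi$ is linear in each $\mu_i$ and smooth in $\nu$. The fixed point
is continuous in $\mu$ by the contraction property, and hence smooth by the implicit function
theorem.
\end{proof}

For $M=1$, this proves that Definition~\ref{def:PH} is well posed. For any $M$, uniqueness
shows that the Poisson system started at time $0$ from $\mu^0=(\mu^0_{x_i})_{i\in I}$ consists
of $M$ independent copies of that model.

\subsection{Proof of Theorem~\ref{th:field}}

Let $\psi_x(a)$ be the mean firing rate at $x$ under a deterministic input $a$, which we
identify with its density. By \eqref{eq:t4},
\begin{equation}\label{eq:psi}
 \|\psi_x(a)-\psi_x(a')\|_\kappa\le C\kappa^{-1}\|a-a'\|_\kappa .
\end{equation}
By Lemma~\ref{lem:count}, any solution of the neural field satisfies
$\|\nu_x\|\le B/2+\frac12\int_D\|\nu_y\|\diff y$, and hence $\sup_x\|\nu_x\|\le B$. The map
$\nu\mapsto(\psi_x(a_x))_{x\in D}$ preserves the set of measurable nonnegative families with
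this bound. By \eqref{eq:psi} it is a contraction for $\sup_x\|\cdot\|_\kappa$ when $\kappa$
is large. So the neural field is well posed.

Let $a^K_x=\E A^K_x$ and $\zeta=\max_{x\in D_K}\|\nu^K_x-\nu_x\|_\kappa$. Then
$\|a^K_x-a_x\|_\kappa\le W\zeta+\delta_K$. By \eqref{eq:t3} and \eqref{eq:psi},
\[
 \zeta\le CK^{-\gamma}+C\kappa^{-1}(W\zeta+\delta_K).
\]
Taking $\kappa$ large gives $\|a^K_x-a_x\|\le C(K^{-\gamma}+\delta_K)$. Now \eqref{eq:field}
follows from \eqref{eq:t3} and \eqref{eq:t4}, applied conditionally on the initial value.

A change of the initial or reset value is a kick at the start of an interval. So
\eqref{eq:d1} and the factorisation in Lemma~\ref{lem:train} give
\[
 \|\nu_x-\nu_{x'}\|\le C\Bigl(\sup_y|w(x,y)-w(x',y)|+|r(x)-r(x')|+d(\mu^0_x,\mu^0_{x'})\Bigr).
\]
For continuous data, the maps $y\mapsto w(x,y)\nu_y\in L^1(0,T)$ are thus bounded and
equicontinuous. For Lipschitz data they are uniformly Lipschitz. Both claims on $\delta_K$
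follow.

Finally, couple each $Z^K_x$ maximally with $Z_x$. The variables $A^K_x([0,t'])$ have variance
$O(1/K)$ and means tending to $a_x([0,t'])$. By monotonicity they converge in probability,
uniformly in $t'$. On $\{Z^K_x=Z_x\}$, the interspike intervals containing $t$ start at the
same time and from the same value. In the quadratic case, \eqref{eq:stab} and an integration
by parts in \eqref{eq:uv} show that $u(t)$ and $v(t)$ converge in probability. The limiting
$u(t)$ is almost surely positive, so $\tau v(t)/u(t)$ converges too. In the leaky case, use
the explicit affine formula. \qed

\subsection{Proof of Theorem~\ref{th:rmf}}

Construct the RMF system one spike at a time. Each spike distributes a total input of at most
$W$. Summing Lemma~\ref{lem:count} over $I$ shows that the total number of spikes is at most
$2\sum_i\Theta_i$, which is integrable. So the system is well posed. Since
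$\E\|A_i\|=\sum_jp_{ij}\eps_{ij}\E N_j((0,T])$, the same lemma gives
\begin{equation}\label{eq:EN}
 \max_i\E N_i((0,T])\le B .
\end{equation}

Fix a measurable function $\phi$, with values in $[0,1]$, of the records of the neurons in
$I_0$. Let $Q_i(\mu_i,\nu)$ be the law of the final record of neuron $i$, started from $\mu_i$
at time $s$ and driven by its Poisson input with rates $\nu$. For \eqref{eq:hist}, replace
records by histories in both definitions. Set
\[
 U(s,\mu)=\int\phi\,\diff\bigotimes_{i\in I_0}Q_i\bigl(\mu_i,\nu(\mu)\bigr).
\]
By the Markov property and uniqueness, $U$ is constant along the laws of the Poisson system.
Let $\omega(t)$ be the family of RMF histories up to time $t$, and write
$\delta_\omega=(\delta_{\omega_i})_{i\in I}$. We must bound
$|\E U(T,\delta_{\omega(T)})-U(0,\mu^0)|$ uniformly in $\phi$.

Dots denote derivatives along the segment $\mu+\theta(\mu'-\mu)$, $0\le\theta\le1$. If $F_i$
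is either $\Psi_i$ or $Q_i$, then
\begin{equation}\label{eq:dots}
\begin{aligned}
 \dot F_i&=F_i(\mu_i'-\mu_i,\nu)+DF_i[\dot\nu],\\
 \ddot F_i&=2DF_i(\mu_i'-\mu_i,\nu)[\dot\nu]+D^2F_i[\dot\nu,\dot\nu]+DF_i[\ddot\nu],
\end{aligned}
\end{equation}
where $\dot\Psi=\dot\nu$ and $\ddot\Psi=\ddot\nu$. By Lemma~\ref{lem:PS}, we can write
\begin{equation}\label{eq:taylor}
 U(s,\mu')=U(s,\mu)+U'(s,\mu)[\mu'-\mu]+\mathcal R(\mu,\mu').
\end{equation}
The linear term is a sum of integrals of bounded measurable functions against the measures
$\mu_i'-\mu_i$. The remainder is at most $C'(\sum_i\|\mu_i'-\mu_i\|)^2$ in absolute value,
where $C'$ may depend on the network but not on $s,\mu,\mu'$.

A finer bound holds for the change caused by one spike. Let $j\in I$, and let
$V\subset I\setminus\{j\}$ with $|V|\le K$. We say that $(\mu,\mu')$ has \emph{type $(j,V)$}
if:
\begin{itemize}
\item $\mu_i=\mu_i'$ for $i\notin V\cup\{j\}$;
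\item for $i\in V$, the laws $\mu_i,\mu_i'$ are Dirac masses at histories with the same record,
whose current intensities differ by at most $2\eps_{ij}$.
\end{itemize}
Let $V_j$ be the random set of neurons to which a spike of $j$ is routed.

\begin{lemma}\label{lem:rem}
There are numbers $\mathcal E(j,V)\ge0$, nondecreasing in $V$ and independent of $s,\mu,\mu'$,
such that $|\mathcal R(\mu,\mu')|\le\mathcal E(j,V)$ for all pairs of type $(j,V)$. The sum
$\mathcal E_*=\sum_j\E\,\mathcal E(j,V_j)$ is bounded by the right-hand side of \eqref{eq:main}
for records and of \eqref{eq:hist} for histories, under the respective hypotheses of
Theorem~\ref{th:rmf}.
\end{lemma}

\begin{proof}
Suppose first that Assumption~\ref{ass:B} holds, and consider records. Put
\[
 d_i=\one_{i=j}+\frac{\one_{i\in V}}K+\frac1n,\qquad
 e_i=\frac{\one_{i=j}}n+\frac1{MK^\gamma\bar w_i}
 \Bigl(\one_{i\in V}\eps_{ij}+\sum_{l\in I}p_{il}\eps_{il}d_l\Bigr),\qquad
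 \bar e=\frac1n\sum_ie_i .
\]
If $\bar w_i=0$, then $F_i$ does not depend on $\nu$ and we omit the second term of $e_i$.

By \eqref{eq:pert} and \eqref{eq:t1}, $\|DF_i[\chi]\|\le Cn^{-1}\sum_l\|\chi_l\|$. For
$i\in V$, the laws $\mu_i$ and $\mu_i'$ differ by a small kick at time $s$. Hence
$\|F_i(\mu_i'-\mu_i,\nu)\|\le C(\one_{i=j}+\one_{i\in V}/K)$. Since $\sum_id_i\le3$,
equations \eqref{eq:lin} and \eqref{eq:dots} give
\begin{equation}\label{eq:first}
 \|\dot\nu_i\|+\|\dot Q_i\|\le Cd_i,\qquad\sum_lp_{il}\|\dot\nu_l\|\le C/M .
\end{equation}

Consider the first term of $\ddot F_i$. It vanishes for $i\notin V\cup\{j\}$ and is at most
$C/n$ for $i=j$. For $i\in V$ it is an integral of second differences, so by \eqref{eq:t2} and
\eqref{eq:first} it is at most $C\eps_{ij}/(MK^\gamma\bar w_i)$. The same two bounds give
\[
 \|D^2F_i[\dot\nu,\dot\nu]\|\le\frac C{MK^\gamma\bar w_i}\sum_lp_{il}\eps_{il}d_l .
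\]
So the first two terms of $\ddot F_i$ are at most $Ce_i$, and \eqref{eq:lin} yields
$\|\ddot\nu_i\|+\|\ddot Q_i\|\le C(e_i+\bar e)$. By the product rule we may take
\[
 \mathcal E(j,V)=C\sum_{i\in I_0}(e_i+\bar e)+C\sum_{i,i'\in I_0,\ i\ne i'}d_id_{i'} .
\]

Now let $V=V_j$ and sum over $j$. By \eqref{eq:p}, $\sum_j\E d_i\le3$ for every $i$, and
therefore $\sum_j\E e_i\le1/n+4/(MK^\gamma)$. For $i\ne i'$, the events $\{i\in V_j\}$ and
$\{i'\in V_j\}$ are either independent or disjoint. Hence
\[
 \sum_j\E[d_id_{i'}]\le\sum_j\Bigl(\one_{i=j}+\frac3n\Bigr)\Bigl(\one_{i'=j}+\frac3n\Bigr)
 =\frac{15}n .
\]
This proves the bound for records.

For histories, the estimates on $\dot\nu$ and $\ddot\nu$ are unchanged. For $Q_i$ we only use
that first and second differences of probability measures have norms at most $2$ and $4$.
With $\tilde d_i=\one_{i=j}+\one_{i\in V}+1/M$, equation \eqref{eq:dots} gives
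\[
 \|\dot Q_i\|\le C\tilde d_i,\qquad\|\ddot Q_i\|\le C(\tilde d_i/M+K\bar e).
\]
As above, $\sum_j\E\tilde d_i\le2K$, and $\sum_j\E[\tilde d_i\tilde d_{i'}]\le15K/M$ for
$i\ne i'$. Thus $\mathcal E_*\le Ck^2K/M$.

Suppose finally that Assumption~\ref{ass:B} fails, and let $C$ depend on $K$ and on the
smallest nonzero value of $w$ on $D_K^2$. By the last assertion of Lemma~\ref{lem:train},
first differences are still at most $C/K$. Second differences that involve a kick of size at
most $2\eps_{ij}$ are still at most $C\eps_{ij}K^{-\gamma}/\bar w_i$. Apart from
\eqref{eq:lin}, nothing else was used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rmf}]
\emph{Initial values.} Replace the laws $\mu^0_{x_j}$ by the Dirac masses
$\delta_{\omega_j(0)}$, one at a time. Each replacement has type $(j,\emptyset)$, and by
independence the linear term in \eqref{eq:taylor} has mean zero. So
\begin{equation}\label{eq:init}
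 |\E U(0,\delta_{\omega(0)})-U(0,\mu^0)|\le\mathcal E_* .
\end{equation}

\emph{One time step.} Fix $\Lambda>R$, and condition on $\omega(t)=\omega$, with current
intensities $\lambda_i\le\Lambda$. Let $h$ be small. In this step, constants in $O(\cdot)$ may
depend on $\Lambda$ and on the network, but not on $t$ or $\omega$. Let $\omega^0$ be $\omega$
continued to time $t+h$ without spikes or kicks. Let $\mu^h$ be the family of laws at time
$t+h$ of the Poisson system started from $(t,\delta_\omega)$.

In the RMF system, intensities are $O(1)$ up to the second spike in $(t,t+h]$. So two or more
spikes occur with probability $O(h^2)$, and a single spike of $j$ occurs with density
$\lambda_j+O(h)$.

In the Poisson system, let $L$ be the number of kicks that $i$ receives in $(t,t+h]$. Given the
input, the mean number of spikes of $i$ in this interval is $O(h(1+L)^2)$, by \eqref{eq:short}
and Lemma~\ref{lem:count}. As $L$ is Poisson with bounded mean, $\int_t^{t+h}\nu_i=O(h)$ for
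all $i$. Then $\E L=O(h)$, so the event $\{L\ge1\}$ contributes $O(h^2)$ to this integral.
Given $L=0$, the mean intensity is $\lambda_i+O(h)$. Therefore
$\int_t^{t+h}|\nu_i-\lambda_i|=O(h^2)$.

In both systems, then, up to $O(h^2)$ in total variation, neuron $i$ has a single spike with
density $\lambda_i$, has a single kick from $j$ with density $p_{ij}\lambda_j$, and otherwise
has history $\omega^0_i$. Consequently
\[
 \|\Law(\omega_i(t+h))-\mu^h_i\|=O(h^2),\qquad\|\mu^h_i-\delta_{\omega^0_i}\|=O(h).
\]
Use $U(t,\delta_\omega)=U(t+h,\mu^h)$, and expand around $(t+h,\delta_{\omega^0})$ with
\eqref{eq:taylor}. The linear terms cancel up to $O(h^2)$, which leaves
\[
 \E U(t+h,\delta_{\omega(t+h)})-U(t,\delta_\omega)
 =\E\,\mathcal R(\delta_{\omega^0},\delta_{\omega(t+h)})+O(h^2).
\]
The remainder vanishes if there is no spike. If there is a single spike, emitted by $j$, then
the pair has type $(j,V_j)$, because for small $h$ the flow expands differences of intensities
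by a factor at most $2$. By Lemma~\ref{lem:rem}, the last display is bounded in absolute value
by
\begin{equation}\label{eq:step}
 \sum_j\E[\mathcal E(j,V_j)]\;\E\bigl[N_j((t,t+h])\bigm|\omega(t)=\omega\bigr]+O(h^2).
\end{equation}

\emph{Conclusion.} Sum \eqref{eq:step} over a grid of $[0,T]$ with mesh $h$, stopping at the
first grid point where some intensity exceeds $\Lambda$. By \eqref{eq:EN} and $0\le U\le1$,
\[
 |\E U(T,\delta_{\omega(T)})-\E U(0,\delta_{\omega(0)})|
 \le B\mathcal E_*+O(h)+\P\Bigl(\sup_{i,\,t\le T}\lambda_i(t)>\Lambda\Bigr).
\]
Let $h\to0$, then $\Lambda\to\infty$, and add \eqref{eq:init}. The total error is at most
$(B+1)\mathcal E_*$ for every $\phi$, and Lemma~\ref{lem:rem} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\emph{The network.} Take $w(x,y)=\one_{x=0}$, $r=1$, and initial intensity $4$ at every site
$y\ne0$. The neurons at these sites, which we call sources, receive no input. They have the
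same mean rate $\nu$ in all three models, so $\delta_K=0$. Choose $t_0\in(0,T]$ so small that
on $[0,t_0]$ a source has intensity at most $5$, its first spike has density at least $3$, and
its intensity is at most $2$ once it has spiked. Then $3\le\nu\le5$ on $[0,t_0]$, and we work
on this interval only.

The neuron at $0$, which we call the target, starts from $\lambda_0=\max(1,2\tau/t_0)$. In the
neural field its input is $a=\nu(t)\diff t$. Let $p=1$ if $M=1$, and $p=1/(M-1)$ otherwise.
Let $X$ be the input obtained by keeping each spike of a source with probability $p$, and let
$Y$ be a Poisson input of rate $p\nu$, both with kicks of size $1/(K-1)$. The input of the
target is a sum of $(K-1)/p$ independent copies of $X$ in the RMF system, and of $Y$ under the
Poisson Hypothesis.

\emph{A convex observable.} In the leaky case, put $t_*=t_0$ and $F(A)=S_A(t_0)$. In the
quadratic case, let $t_*\le t_0/2$ be the zero of $u_a$, and put
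\[
 F(A)=\frac1{4h}\int_{t_*-2h}^{t_*+2h}S_A(t)\diff t,
\]
with $h\le t_*/8$ chosen below. In both cases $\E F(A)$ is the mean of a $[0,1]$-valued
function of the first spike time of the target. So differences of $\E F$ are lower bounds for
total variation distances between records.

We have
\begin{equation}\label{eq:convex}
 \Delta_z\Delta_{z'}F\ge0\qquad\text{for all kicks }z,z'.
\end{equation}
In the leaky case this holds because $\log F$ is affine and decreasing in $A$. In the quadratic
case, let $\vartheta$ be a mollification of $u_+^\tau$ that vanishes near $0$. It is convex and
nondecreasing, since $\tau\ge1$. By \eqref{eq:uder},
\begin{equation}\label{eq:theta}
 \bigl(\vartheta(u)\bigr)_{12}=\vartheta''(u)u_1u_2+\vartheta'(u)u_{12}
 \ge\vartheta''(u)u_1u_2\ge0,
\end{equation}
and \eqref{eq:convex} follows in the limit.

Every random input $A$ used below satisfies
\begin{equation}\label{eq:close}
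 \sup_{t\le t_0}\E\bigl[(A([0,t])-a([0,t]))^2\bigr]\le C/K .
\end{equation}
We claim that $h$ can be chosen so that, for such inputs and for $K\ge K_0$,
\begin{equation}\label{eq:curv}
 \E\Delta_z\Delta_{z'}F(A)\ge c\,\eps\eps'K^{1-\gamma}
\end{equation}
for all small kicks of sizes $\eps,\eps'$ at times in $[0,t_*/2]$. By Markov's inequality, with
probability at least $1/2$,
\[
 \|A\|\le C\qquad\text{and}\qquad\int_0^{t_0}|A([0,t])-a([0,t])|\diff t\le CK^{-1/2}.
\]
By \eqref{eq:convex} it suffices to work on this event. In the leaky case $F(A)\ge c$, and a
kick of size $\eps$ multiplies $F$ by a deterministic factor at most $1-c\eps$. This gives
\eqref{eq:curv}.

In the quadratic case, consider any input $A+\theta z+\theta'z'$ with
$\theta,\theta'\in[0,1]$. Then $c\le v\le C$, and by \eqref{eq:stab} the zero of $u$ lies
within $C_0K^{-1/2}$ of $t_*$. Take $K_0$ with $C_0K_0^{-1/2}\le t_*/8$. Set $h=C_0K^{-1/2}$ if
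$\tau<2$, and $h=t_*/8$ otherwise. Then $u(t_*-2h)\ge ch$ and $u(t_*+2h)<0$. If $t\ge t_*-2h$
and $u(t)>0$, then $t$ exceeds both kick times by at least $t_*/4$. So $u_1u_2\ge c$, by
\eqref{eq:G} and \eqref{eq:uder}. Hence \eqref{eq:theta} gives
\[
 \int_{t_*-2h}^{t_*+2h}\bigl(\vartheta(u)\bigr)_{12}\diff t
 \ge c\int_{t_*-2h}^{t_*+2h}v\,\vartheta''(u)\diff t\ge c\,\vartheta'(ch).
\]
Integrate over $\theta,\theta'$ and remove the mollification. We obtain
$\Delta_z\Delta_{z'}F(A)\ge c\,\eps\eps'h^{\tau-2}$, which proves \eqref{eq:curv}.

\emph{Poisson Hypothesis and neural field.} Apply \eqref{eq:halve} to $A^K_0$. All terms are
nonnegative by \eqref{eq:convex}. The inputs $A^{0,\theta}$ satisfy \eqref{eq:close}, and
$\Gamma$ gives mass at least $cK$ to the times in $[0,t_*/2]$. By \eqref{eq:curv}, the term
$l=0$ is at least $cK\cdot K^{-2}K^{1-\gamma}=cK^{-\gamma}$. This is the second bound of the
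theorem.

\emph{RMF system and Poisson Hypothesis.} We replace the copies of $X$ by copies of $Y$ one at
a time, as in Lindeberg's method. In one replacement, let $A$ be the sum of the other streams,
and put $A_\sigma=A+Y|_{(\sigma,t_0]}$. The mass that each stream gives to $[0,t]$ has variance
at most $Cp/K^2$, and $\|\E A_\sigma-a\|\le C/K$. So $A_\sigma$ satisfies \eqref{eq:close}.
With $z_\sigma=\delta_\sigma/(K-1)$, define
\[
 J(\sigma,\xi)=\E F(A_\sigma+\xi),\qquad g_\sigma(\xi)=\E\Delta_{z_\sigma}F(A_\sigma+\xi).
\]
By \eqref{eq:pert}, $\partial_\sigma J=-p\nu(\sigma)g_\sigma$. The kicks of $X$ have stochastic
intensity $p\lambda(\sigma-)$, where $\lambda$ is the intensity of the source. Follow
$J(\sigma,X|_{[0,\sigma]})$ from $\sigma=0$ to $\sigma=t_0$ and take expectations:
\[
 \E F(A+Y)-\E F(A+X)=p\int_0^{t_0}\E\Bigl[\bigl(\nu(\sigma)-\lambda(\sigma-)\bigr)
 \bigl(g_\sigma(X|_{[0,\sigma)})-g_\sigma(0)\bigr)\Bigr]\diff\sigma .
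\]
We were free to subtract $g_\sigma(0)$ because $\E\lambda(\sigma-)=\nu(\sigma)$.

By \eqref{eq:convex}, $g_\sigma$ is nondecreasing, so the second factor is nonnegative. It
vanishes unless the source has already spiked, and in that case the first factor is at least
$3-2=1$. Keep only the contribution of the first spike of the source, which belongs to $X$ with
probability $p$. By \eqref{eq:curv},
\[
 \E F(A+Y)-\E F(A+X)\ge3p^2\int_0^{t_*/2}\!\!\int_0^\sigma
 \E\Delta_{z_{\sigma'}}\Delta_{z_\sigma}F(A_\sigma)\diff\sigma'\diff\sigma
 \ge c\,p^2K^{-1-\gamma}.
\]
There are $(K-1)/p$ replacements and $p\ge1/M$. Their sum is at least $c/(MK^\gamma)$, which is
the first bound of the theorem. \qed

\begin{thebibliography}{99}
\small

\bibitem{AG} S.~Allmeier and N.~Gast, \emph{Mean field and refined mean field approximations
for heterogeneous systems: It works!}, arXiv:2111.01594.

\bibitem{AD} D.~Avitabile and M.~Davydov, \emph{Poisson Hypothesis and large-population limit
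for networks of spiking neurons}, arXiv:2502.03379.

\bibitem{BDT} F.~Baccelli, M.~Davydov, and T.~Taillefumier, \emph{Replica-mean-field limits of
fragmentation-interaction-aggregation processes}, arXiv:2005.07962.

\bibitem{BT} F.~Baccelli and T.~Taillefumier, \emph{Replica-mean-field limits for
intensity-based neural networks}, SIAM J. Appl. Dyn. Syst., 18 (2019), pp.~1756--1797.

\bibitem{CP} E.~Carlen and \'E.~Pardoux, \emph{Differential calculus and integration by parts
on Poisson space}, in Stochastics, Algebra and Analysis in Classical and Quantum Dynamics,
Kluwer, 1990.

\bibitem{CDLO} J.~Chevallier, A.~Duarte, E.~L\"ocherbach, and G.~Ost, \emph{Mean field limits
for nonlinear spatially extended Hawkes processes with exponential memory kernels}, Stochastic
Process. Appl., 129 (2019), pp.~1--27.

\bibitem{CTV} Q.~Cormier, E.~Tanr\'e, and R.~Veltz, \emph{Long time behavior of a mean-field
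model of interacting neurons}, arXiv:1810.08562.

\bibitem{Dav23} M.~Davydov, \emph{Replica-mean-field limit of continuous-time
fragmentation-interaction-aggregation processes}, arXiv:2305.03464.

\bibitem{Dav24} M.~Davydov, \emph{Propagation of chaos and Poisson hypothesis for replica
mean-field models of intensity-based neural networks}, Ann. Appl. Probab., 34 (2024),
pp.~2107--2135.

\bibitem{DOR} A.~Duarte, G.~Ost, and A.~Rodr\'iguez, \emph{Hydrodynamic limit for spatially
structured interacting neurons}, J. Stat. Phys., 161 (2015).

\bibitem{FL} N.~Fournier and E.~L\"ocherbach, \emph{On a toy model of interacting neurons},
Ann. Inst. H. Poincar\'e Probab. Statist., 52 (2016), pp.~1844--1876.

\bibitem{GL} A.~Galves and E.~L\"ocherbach, \emph{Infinite systems of interacting chains with
memory of variable length---a stochastic model for biological neural nets}, J. Stat. Phys.,
151 (2013), pp.~896--921.

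\bibitem{Kol} V.~N. Kolokoltsov, \emph{Nonlinear Markov Processes and Kinetic Equations},
Cambridge University Press, 2010.

\bibitem{Lacker} D.~Lacker, \emph{Hierarchies, entropy, and quantitative propagation of chaos
for mean field diffusions}, Probab. Math. Phys., 4 (2023).

\bibitem{MMW} S.~Mischler, C.~Mouhot, and B.~Wennberg, \emph{A new approach to quantitative
propagation of chaos for drift, diffusion and jump processes}, arXiv:1101.4727.

\bibitem{MZ} I.~Molchanov and S.~Zuyev, \emph{Variational analysis of functionals of Poisson
processes}, Math. Oper. Res., 25 (2000).

\bibitem{PRS} B.~Perthame, C.~Rieutord, and D.~Salort, \emph{On the Integrate-and-Fire model
with superlinear drift}, arXiv:2610.41497.

\bibitem{Veltz} R.~Veltz, \emph{Analysis of a mean-field limit of interacting two-dimensional
nonlinear integrate-and-fire neurons}, arXiv:2508.19134.

\end{thebibliography}
\end{document}
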